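# Exact Best Subset Selection by Block Hard Thresholding in Well-Conditioned Gaussian Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We propose a block hard thresholding algorithm that computes the global minimizer of sparsity constrained least squares in the sparse linear model with Gaussian noise of known variance. It needs no lower bound on the nonzero coefficients, and the budget $s$ may exceed the true sparsity. Suppose that the dimension $d$ is large, that $s\le d^{1/21}$, and that the sparse eigenvalues of order $s^2\,\mathrm{polylog}(d)$ lie between two positive constants. Then the algorithm returns the exact minimizer in polynomial time, with probability 0.99 over the noise and a uniformly random support. For an arbitrary support, under stronger eigenvalue and dimension requirements that remain polynomial in $s$, the exponent of the running time is governed by the largest correlated group of true variables. This dependence is nearly optimal under the randomized Exponential Time Hypothesis.

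## 1 INTRODUCTION

When a regression has more variables than observations, a classical remedy is to fit the best model of a prescribed size. Given a design $X\in\mathbb R^{n\times d}$ and a response $y\in\mathbb R^n$, best subset selection solves

$$\min_\beta\ F(\beta)=\tfrac12\|y-X\beta\|_2^2\quad\text{subject to}\quad\|\beta\|_0\le s. \tag{1.1}$$

This problem is NP-hard (Natarajan, 1995), so efficient methods usually pursue a different goal. They assume that the data come from an $s^*$-sparse vector $\beta^*$, and they estimate $\beta^*$. For example, Chen and Gu (2016) combine coordinate blocks with hard thresholding, take $s$ larger than $s^*$, and analyze convergence to a neighborhood of $\beta^*$. As they note, their analysis does not guarantee a global optimum of (1.1).

The neighborhood that such results reach contains a huge number of competing supports. Known polynomial-time guarantees for correlated designs in this model remove the competition by assuming that every nonzero coefficient is well above the noise. The best subset of size $s^*$ is then the true support. If some coefficients are weak, or if $s>s^*$, the optimum depends on close comparisons among weak signals, their correlated proxies and noise variables. A bound on the estimation error does not decide these comparisons.

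In this paper we show how to decide all of them. Each stage of our algorithm computes one full gradient, solves the strongly correlated part of the problem exactly on coordinate blocks chosen from the data, and linearizes the rest. We prove that the iterates converge linearly to the **global minimizer** of (1.1), and that logarithmically many stages identify it exactly. Apart from one Lasso fit, the cost is

$$O(nd^2)+k^{O(m)}d,\qquad k=s^2\cdot\mathrm{poly}(\kappa,m,\log d,1/\eta).$$

Here $m$ bounds the size of the well-separated groups into which the true support splits, and the failure probability is $\eta+d^{-1/100}$. We assume Gaussian noise of known variance, $s\ge s^*$, sparse eigenvalues of order $k$ in $[1/\kappa,\kappa]$, and $d\ge k^{10}$. We assume nothing about the sizes of the coefficients.

Almost every support allows $m=1$, which gives polynomial time. Every support allows $m=\max(s^*,1)$, so the exponent depends on the true sparsity and not on the budget. To our knowledge, no earlier method computes the exact estimator in polynomial time in this setting, even when $\beta^*=0$. We also prove conditional lower bounds that nearly match our dependence on $m$ and our threshold for strong correlation.

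Section 2 reviews related work, and Section 3 gives the model and three examples. Section 4 describes the algorithm, and Section 5 states its guarantees. Section 6 gives the lower bounds, and Section 7 concludes. The proofs are in the appendices.

**Notation.** Rescaling columns does not change the best subset, so we assume that the columns of $X$ have unit norm. We write $H=X^\top X$, and $P_J$ for the projection onto the span of the columns in $J$. The restriction of a vector $v$ to $J$ is $v_J$, and $\mathbf 1_j$ is the $j$-th standard basis vector. The operator $\mathrm{HT}(v,s)$ keeps the $s$ entries of largest magnitude. In a graph $G$, the subgraph induced on $J$ is $G[J]$, and $N[J]$ consists of $J$ and its neighbors. Running times count arithmetic operations.

## 2 RELATED WORK

Hard thresholding methods enlarge the support in order to compete with a sparser vector (Jain et al., 2014; Chen and Gu, 2016). Axiotis and Sviridenko (2022) need an enlargement only linear in the condition number, and Lin et al. (2026) show that this is essentially optimal under a Small-Set Expansion hypothesis. These results do not compare the output with the best vector of its own sparsity.

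Mixed integer programming solves (1.1) exactly, but without a polynomial time bound (Bertsimas et al., 2016). For general inputs, time $d^{s-o(1)}$ is conditionally necessary (Gupte and Vaikuntanathan, 2021). Exact polynomial algorithms exist for special patterns of zeros in $X$ or $H$ (Das and Kempe, 2008; Del Pia et al., 2020). The splicing algorithm of Zhu et al. (2020) recovers the true support in polynomial time under a minimum signal condition.

The closest algorithms to ours are those of Ji and Jin (2012) and Jin et al. (2014). They threshold the Gram matrix, screen single variables or small connected sets, and fit the surviving components separately. We take this decomposition from them. Their guarantee is an optimal Hamming distance to the true support, not optimality for (1.1). Connected sets of the correlation graph also appear in sparse PCA (Iakovidis and Pensia, 2026).

Our analysis uses three further ideas from earlier work. Random perturbations separate the best solution from its competitors (Mulmuley et al., 1987; Beier and Vöcking, 2006). When $d>n$ the scores of the variables cannot be perturbed one at a time, so we perturb along the directions used to de-bias the Lasso (Javanmard and Montanari, 2014). Finally, we split a change of support into small feasible changes by a one-dimensional Steinitz argument, as in Eisenbrand and Weismantel (2018).

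## 3 ILLUSTRATIVE EXAMPLES OF BEST SUBSET SELECTION

Throughout, $X$ and $\beta^*$ are fixed independently of the noise, and

$$y=X\beta^*+\sigma\xi,\qquad \xi\sim N(0,I_n),\qquad S^*=\mathrm{supp}(\beta^*),\qquad s^*=|S^*|\le s, \tag{3.1}$$

where $\sigma>0$ is known.

**Example 3.1 (Random Support).** The set $S^*$ is uniform among sets of size $s^*$, as in Candès and Plan (2009). The nonzero values are arbitrary and may depend on $X$ and $S^*$. In particular, all of them may lie at the detection threshold.

**Example 3.2 (Arbitrary Support).** The true variables may be strongly correlated with one another, and their marginal effects may cancel.

**Example 3.3 (Maximum Spurious Correlation).** When $\beta^*=0$, problem (1.1) measures how well $s$ variables can explain pure noise. Fan et al. (2018) use this quantity as a benchmark for deciding whether a selected model is spurious.

## 4 THE PROPOSED ALGORITHM

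Fix $\kappa\ge1$, an integer $1\le m\le s$ and $\eta\in(0,1)$, and let $d\ge3$. For a sufficiently large absolute constant $C_0$, put

$$\tau=\frac{\eta}{C_0\,\kappa^4m^4\,s\log^3d},\qquad k=\lceil\kappa^2/\tau^2\rceil. \tag{4.1}$$

The *correlation graph* $G$ joins $i\ne j$ when $|H_{ij}|>\tau$. Write $H=A+E$, where $A$ keeps the diagonal and the entries on edges of $G$. Every entry of $E$ then has magnitude at most $\tau$. For $c\in\mathbb R^d$, define

$$Q_c(\beta)=\tfrac12\beta^\top A\beta-c^\top\beta,\qquad g_c(T)=c_T^\top A_{TT}^{-1}c_T.$$

The minimum of $Q_c$ over vectors supported on $T$ is $-g_c(T)/2$. The gain $g_c$ is additive over disjoint sets with no edges between them.

For any reference point $\beta^\circ$, the choice $c=A\beta^\circ-\nabla F(\beta^\circ)=X^\top y-E\beta^\circ$ gives

$$F(\beta)=Q_c(\beta)+\tfrac12(\beta-\beta^\circ)^\top E(\beta-\beta^\circ)+\text{const}. \tag{4.2}$$

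Algorithm 1 repeatedly minimizes $Q_c$ over $s$-sparse vectors. If $A=I$, this minimization is a step of iterative hard thresholding.

> **Algorithm 1** Exact Best Subset Selection
>
> 1. Let $\tilde\beta$ minimize $F(\beta)+6\sigma\sqrt{\log d}\,\|\beta\|_1$, and set $\beta^{(0)}=\mathrm{HT}(\tilde\beta,s)$.
> 2. For $t=1,\dots,L=\lceil\log_2(1000\kappa s\sqrt{\log d})\rceil$, set
> $$\beta^{(t)}=\mathrm{BlockHT}\big(A\beta^{(t-1)}-\nabla F(\beta^{(t-1)})\big).$$
> 3. Return the least squares fit on $\mathrm{supp}(\beta^{(L)})$.

> **Algorithm 2** $\mathrm{BlockHT}(c)$
>
> 1. List the *candidates*: the connected sets $T$ with $|T|\le2m$ and $g_c(T)\ge1.4\,|T|\,\sigma^2\log d$.
> 2. In the graph induced on the one-vertex candidates, call a component a *simple clique* if it is complete. Call a candidate *special* unless it is a single vertex of a simple clique.
> 3. Let $W$ be the union of the candidates. The *blocks* are the components of $G[W]$.
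> 4. In each block, consider every union $U$ of special candidates whose sizes sum to at most $2m$, including $U=\emptyset$. From each simple clique of the block, take the vertex outside $N[U]$ with largest $|c_j|$, if there is one. Sort these vertices by decreasing $|c_j|$. The union of $U$ with any prefix of this list is an *option*.
> 5. By dynamic programming over the budget, choose one option per block so that their union $S$ has size at most $s$ and largest gain. Return the vector that equals $A_{SS}^{-1}c_S$ on $S$ and zero elsewhere.

The screening rule in step 1 reflects an opportunity cost. In high dimension, there are many nearly uncorrelated noise variables that each reduce the residual sum of squares by more than $1.4\sigma^2\log d$. A connected set that earns less per variable can be replaced by them.

## 5 MAIN THEORY AND IMPLICATIONS

### 5.1 MAIN THEORETICAL RESULTS

**Definition 5.1 (Sparse Eigenvalues).** We write $\rho_+(k)$ and $\rho_-(k)$ for the maximum and minimum of $v^\top Hv$ over $k$-sparse unit vectors.

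**Assumption 5.2 (Design).** For $k$ as in (4.1), we have $1/\kappa\le\rho_-(k)\le\rho_+(k)\le\kappa$ and $d\ge k^{10}$.

**Assumption 5.3 (Group Size).** The set $S^*$ is partitioned into groups $S_1,S_2,\dots$ of size at most $m$, and distinct groups are at distance more than $8m$ in $G$.

Assumption 5.2 permits constant correlations and a connected graph $G$. Assumption 5.3 always holds with $m=\max(s^*,1)$ and a single group. The algorithm is given $m$ but not the groups.

**Theorem 5.4.** *In model (3.1), suppose that Assumptions 5.2 and 5.3 hold. With probability at least $1-\eta-d^{-1/100}$, problem (1.1) has a unique global minimizer $\hat\beta$, and the iterates of Algorithm 1 satisfy*

$$\|\beta^{(t)}-\hat\beta\|_1\le2^{-t}\cdot400\,\kappa s\sigma\sqrt{\log d}. \tag{5.1}$$

*On the same event, the algorithm returns exactly $\hat\beta$, using one Lasso fit and $O(nd^2)+k^{O(m)}d$ further operations.*

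**Remark 5.5.** The bound (5.1) has no statistical error term. The main step of the proof is the growth inequality

$$F(\beta)-F(\hat\beta)\ge\tfrac52\tau\|\beta-\hat\beta\|_1^2,$$

which holds for a class of $s$-sparse vectors containing $\beta^{(1)},\beta^{(2)},\dots$. Restricted strong convexity alone does not give it, because $\nabla F(\hat\beta)\ne0$ and other supports can nearly tie with the optimum. We show that the noise makes near-ties rare enough.

**Remark 5.6.** When $m=1$, it suffices to list one-vertex candidates. The full Gram matrix is then unnecessary, and each stage costs $O(nds)$ operations.

Table 1: A comparison of guarantees. Every row except the first has its own conditions on the design.

| Method | Guarantee | Condition on the signal | Time |
|---|---|---|---|
| Exhaustive search | global minimizer | none | $d^{O(s)}$ |
| Jain et al. (2014); Chen and Gu (2016) | estimation error | $s^*$ well below $s$ | polynomial |
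| Jin et al. (2014) | Hamming error | rare random support | polynomial |
| Zhu et al. (2020) | true support | large coefficients | polynomial |
| Corollary 5.7 | global minimizer | random support, $s^*\le s$ | polynomial |
| Corollary 5.8 | global minimizer | $s^*\le s$ | $k^{O(s^*)}\cdot$ polynomial |

### 5.2 IMPLICATION FOR SPECIFIC STATISTICAL ESTIMATION PROBLEMS

We begin with Examples 3.1 and 3.3.

**Corollary 5.7.** *In model (3.1), suppose that Assumption 5.2 holds with $m=1$, so that $k=O(\kappa^{10}\eta^{-2}s^2\log^6d)$. Let $S^*$ be uniformly random of size $s^*$, where $0\le s^*\le s$. Whatever the nonzero coefficients are, Algorithm 1 returns the global minimizer in polynomial time with probability at least $1-2\eta-d^{-1/100}$.*

For fixed $\kappa$ and $\eta$ and large $d$, the condition $d\ge k^{10}$ holds whenever $s\le d^{1/21}$. If the rows of the design are independent centered Gaussians with a covariance of bounded condition number, standard concentration gives the eigenvalue bounds once $n\gtrsim k\log d$. Thus $n\gtrsim s^2\log^7d$ observations suffice.

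Next we turn to Example 3.2.

**Corollary 5.8.** *In model (3.1), let $s^*\ge1$ and suppose that Assumption 5.2 holds with $m=s^*$. For every $\beta^*$, Algorithm 1 returns the global minimizer with probability at least $1-\eta-d^{-1/100}$. Apart from the Lasso fit, it takes time*

$$O(nd^2)+(2\kappa s\log d/\eta)^{O(s^*)}\,d.$$

For fixed $\kappa$ and $\eta$, this is polynomial when $s\le\mathrm{polylog}(d)$ and $s^*=O(\log d/\log\log d)$.

Dominant coefficients need not be counted in the group size. For $P\subseteq S^*$, form the *reduced problem* by projecting the columns in $P$ out of $X$ and $y$, renormalizing the other columns, and using the budget $s-|P|$.

**Corollary 5.9.** *In model (3.1), suppose that Assumption 5.2 holds and that $P\subseteq S^*$ satisfies*

$$\min_{j\in P}|\beta_j^*|>\max_{j\notin P}|\beta_j^*|+200\kappa\sigma\sqrt{s\log d}.$$

*Suppose that $|P|<s$ and that the reduced problem satisfies Assumptions 5.2 and 5.3, with its own parameters $\kappa',m',k'$. Then, without knowing $P$, one can compute the global minimizer of (1.1) with probability at least $1-\eta-2d^{-1/100}$. The time is $(k')^{O(m')}$ times a polynomial.*

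When $P=S^*$, the reduced problem has no signal. Assumption 5.3 then holds with $m'=1$, whatever the shape of the support.

## 6 LOWER BOUNDS

The randomized Exponential Time Hypothesis (ETH) states that, for some $a>0$, no bounded-error algorithm decides 3-SAT on $N$ variables in time $O(2^{aN})$.

**Theorem 6.1.** *Assume randomized ETH, and fix $\delta\in(0,1)$ and $\theta\in(0,1/2]$. Consider model (3.1) with $\sigma=1$, $n=d$, $s^*=s$, and all eigenvalues of $H$ in $[3/4,5/4]$. No algorithm returns a global minimizer with probability at least $2/3$*

*(a) in time $\exp(s^{1-\delta})\,\mathrm{poly}(d)$ on all such instances with $s\le(\log d)^{1+\delta}$; or*

*(b) in time $\mathrm{poly}(d)$ on all such instances with $d^\theta/2\le s\le d^\theta$ and $\max_{i\ne j}|H_{ij}|\le(\log d)^{1+\delta}/s$.*

By part (a), the factor $\exp(O(m\log k))$ in Theorem 5.4 cannot be replaced by $\exp(m^{1-\delta})$. Together with Corollary 5.8, this places the polynomial-time limit for arbitrary signals with $s=s^*$ at sparsity $(\log d)^{1\pm o(1)}$.

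By part (b), the threshold $\tau$ is optimal up to logarithmic factors when $\kappa$, $m$ and $\eta$ are constant. Indeed, at the threshold $(\log d)^{1+\delta}/s$ the hard instances have no edges, so they would satisfy Assumption 5.3 with $m=1$.

## 7 CONCLUSIONS

We showed that, under sparse eigenvalue bounds and in sufficiently high dimension, block hard thresholding reaches the exact best subset estimator in the Gaussian linear model. Weak signals and an oversized budget do not by themselves make the problem hard, but large correlated groups of weak signals can.

The guarantee is probabilistic and does not provide a certificate of optimality. We have not shown that the eigenvalue order $s^2$ is necessary, and the constants and the exponent in $d\ge k^{10}$ are not optimized. The corresponding question for generalized linear models remains open.

## A PROOF OF THEOREM 5.4

By scaling, take $\sigma=1$. Put $\ell=\log d$, $z=X^\top\xi$ and $R=200\kappa s\sqrt\ell$. Since $C_0$ is large and $d\ge k^{10}$, the dimension exceeds any absolute constant needed below, and

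$$k\le d^{0.1},\qquad 6s\le\sqrt k,\qquad \tau\kappa s\le10^{-6},\qquad \tau R\sqrt\kappa\le10^{-3}.$$

### A.1 THE DESIGN AND THE NOISE

**Lemma A.1.** *(i) Every vertex $j$ has $|N[j]|\le k$.*

*(ii) Every $v$ satisfies $\|\mathrm{HT}(v,k)\|_2\le\sqrt\kappa\|Xv\|_2+\tau\|v\|_1$.*

*(iii) For each $j$ there is $u_j\in\mathbb R^n$ with $\|u_j\|_2\le\sqrt\kappa$ and $\|X^\top u_j-\mathbf 1_j\|_\infty\le\tau$.*

*Proof.* (i) Any $k$ entries of a row of $H$ have squared norm at most $\kappa\le k\tau^2$. So a vertex has fewer than $k$ neighbors.

(ii) Split $v$ into pieces $v^0,v^1,\dots$ of $k$ entries each, in decreasing order of magnitude. Then $\sum_{i\ge1}\|v^i\|_2\le\|v\|_1/\sqrt k$. Hence $\|v^0\|_2\le\sqrt\kappa\|Xv^0\|_2\le\sqrt\kappa\|Xv\|_2+\kappa\|v\|_1/\sqrt k$.

(iii) The right side of (ii) is the support function of the compact convex set $\{X^\top u+r:\|u\|_2\le\sqrt\kappa,\ \|r\|_\infty\le\tau\}$. It is at least $v_j$ for every $v$, so the set contains $\mathbf 1_j$. ∎

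Put $\bar u_j=u_j/\|u_j\|_2$ and $\Lambda(C)=1.01\|P_C\xi\|_2^2+|C|$. Call a vertex *hot* if $z_j^2\ge1.35\ell$.

**Lemma A.2.** *The following event $\mathcal E$ has probability at least $1-d^{-0.01}$.*

*(a) For every set $J$, both $\|P_J\xi\|_2^2$ and $\|(P_{S^*\cup J}-P_{S^*})\xi\|_2^2$ are at most $9|J|\ell$.*

*(b) Every connected set $C$ has $\Lambda(C)\le(1.9+0.22|C|)\ell$. If $C$ meets $S^*$, then $\Lambda(C)\le0.22|C|\ell$.*

*(c) There is an independent set of $3sk$ vertices with $z_j^2\ge1.46\ell$.*

*(d) We have $|\bar u_j^\top\xi|\le2\sqrt\ell$ for all $j$, and at most $d^{0.4}$ vertices are hot.*

*Proof.* For a projection $\Pi$ of rank at most $p$, the chi-squared moment generating function gives

$$\Pr(\|\Pi\xi\|_2^2\ge x)\le10^pe^{-0.495x}.$$

By a union bound, (a) fails with probability at most $1/d$.

A given vertex lies in at most $(ek)^{p-1}$ connected sets of size $p$. Apply the tail bound with $x=(2.05+0.21(p-1))\ell$ to all such sets. Apply it with $x=(0.15+0.21(p-1))\ell$ to those that meet $S^*$, noting that $s\le d^{0.05}$. These bounds imply (b), and their total failure probability is at most

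$$10(d^{-0.014}+d^{-0.024})\sum_{p\ge1}(10e\,d^{-0.0039})^{p-1}=O(d^{-0.014}).$$

The graph has an independent set of size at least $d/k$. Split it into $3sk$ parts of size at least $d^{3/4}$. By Slepian's lemma, the maximum of $z_j$ over a part stochastically dominates $\sqrt{1-\tau}\max_i\zeta_i+\sqrt\tau\zeta_0$, where the $\zeta$'s are independent standard normals. Except with probability $2d^{-2}$, we have $\max_i\zeta_i\ge\sqrt{1.48\ell}$ and $\zeta_0\ge-2\sqrt\ell$. A union bound over the parts gives (c).

The Gaussian tail bound and Markov's inequality show that (d) fails with probability at most $2/d+d^{-0.075}$. ∎

Part (b) has two consequences.

- **(H1)** Every hot vertex is at distance more than 2 from $S^*$. Otherwise it lies in a connected set with $\Lambda\le0.66\ell$.
- **(H2)** Distinct hot vertices at distance at most 2 are adjacent. Otherwise they lie in a connected triple with $\Lambda\ge2.7\ell/(1+\tau)>2.56\ell$.

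Thus the hot vertices form mutually nonadjacent cliques, and each $N[j]$ meets at most one of them.

**Lemma A.3.** *On $\mathcal E$, the following hold.*

*(i) $\|\beta^{(0)}-\beta^*\|_1\le R$ and $\|\tilde\beta-\beta^*\|_\infty\le96\kappa\sqrt{s\ell}$.*

*(ii) Replace $\xi$ by any $\xi'$ with $\|\xi'-\xi\|_2\le6\sqrt\ell$. Every $s$-sparse $\beta$ whose objective is within 1 of the minimum has $\|X(\beta-\beta^*)\|_2\le22\sqrt{s\ell}$ and $\|\beta-\beta^*\|_1\le R$. Every global minimizer has exactly $s$ nonzero entries, all of magnitude at least $1/2$.*

*(iii) For the original noise, every global minimizer has $\|\nabla F(\hat\beta)\|_\infty\le12\sqrt{\kappa\ell}$.*

*Proof.* (i) This is the usual Lasso argument (Bickel et al., 2009). Let $v=\tilde\beta-\beta^*$ and $\lambda=6\sqrt\ell\ge2\|z\|_\infty$. Optimality gives

$$\tfrac12\|Xv\|_2^2+\tfrac\lambda2\|v\|_1\le2\lambda\|v_{S^*}\|_1\le2\lambda\sqrt s\,\|\mathrm{HT}(v,k)\|_2.$$

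In particular $\|v\|_1\le4\sqrt s\|\mathrm{HT}(v,k)\|_2$, so Lemma A.1(ii) gives $\|\mathrm{HT}(v,k)\|_2\le2\sqrt\kappa\|Xv\|_2$. Substituting yields $\|v\|_1\le16\kappa\lambda s$ and $\|v\|_\infty\le16\kappa\lambda\sqrt s$. Hard thresholding at most doubles the $\ell_1$ error.

(ii) Let $x=\|X(\beta-\beta^*)\|_2$. Comparison with $\beta^*$ gives $x^2/2\le x(3\sqrt{2s\ell}+6\sqrt\ell)+1$. Hence $x\le22\sqrt{s\ell}$ and $\|\beta-\beta^*\|_1\le\sqrt{2s\kappa}\,x\le R$.

For a global minimizer, let $\Gamma=\|\nabla F(\hat\beta)\|_\infty$. On any $k$ of the vertices in Lemma A.2(c), the gradient has norm at least $\sqrt{1.46k\ell}-28\sqrt{\kappa s\ell}\ge\sqrt k$. So $\Gamma\ge1$. The gradient vanishes on the support, and therefore the whole budget is used.

Now delete a support coordinate $i$, and move by $\Gamma/2$ against the largest gradient coordinate. The objective changes by at most $-\Gamma^2/2+\hat\beta_i^2+\Gamma^2/4$. Optimality forces

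$$|\hat\beta_i|\ge\Gamma/2. \tag{A.1}$$

(iii) Let $J=\mathrm{supp}(\hat\beta)\setminus S^*$. If $J$ is empty, the residual is $(I-P_{S^*})\xi$, and Lemma A.2(a) gives $\Gamma\le3\sqrt\ell$. Otherwise compare $\hat\beta$ with the least squares fit $\beta^{\rm o}$ on $S^*$:

$$\|X(\hat\beta-\beta^{\rm o})\|_2\le2\|(P_{S^*\cup J}-P_{S^*})\xi\|_2\le6\sqrt{|J|\ell}.$$

So some $i\in J$ has $|\hat\beta_i|\le6\sqrt{\kappa\ell}$, and (A.1) applies. ∎

### A.2 EACH STAGE IS SOLVED EXACTLY

In this subsection we assume $\mathcal E$, and we let $c=X^\top y-E\beta^\circ$ for some $\beta^\circ$ with $\|\beta^\circ-\beta^*\|_1\le R$. Then $c=A\beta^*+z+w$, where $\|w\|_\infty\le\tau R$. Consequently

$$Q_c(\beta^*+v)-Q_c(\beta^*)=\tfrac12v^\top Av-(z+w)^\top v. \tag{A.2}$$

Let $v$ be supported on a set $C$ with $|C|\le2s$, and put $x=\|Xv\|_2$. Since $\|v\|_1^2\le\kappa|C|x^2$,

$$2(z+w)^\top v-v^\top Av+2\tau\|v\|_1^2\le2x\big(\|P_C\xi\|_2+10^{-3}\sqrt{|C|}\big)-(1-6\tau\kappa s)x^2\le\Lambda(C). \tag{A.3}$$

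For an $s$-sparse $\beta$, the set $N[\mathrm{supp}(\beta)\cup S^*]$ has at most $2sk$ vertices. Lemma A.2(c) therefore provides $s$ mutually nonadjacent vertices outside it. We call them *spare* vertices. They satisfy $c_j=z_j+w_j$ and $c_j^2\ge1.45\ell$.

Let $U_i$ be the part of $\mathrm{supp}(\beta)$ that lies in components of $G[\mathrm{supp}(\beta)\cup S^*]$ meeting $S_i$. Call $\beta$ *regular* if both of the following hold.

- Each $U_i$ has at most $2m$ vertices, all within distance $2m$ of $S_i$.
- Every other support vertex is hot and is isolated in $G[\mathrm{supp}(\beta)\cup S^*]$.

**Lemma A.4.** *Let $\beta$ be $s$-sparse, and suppose that $Q_c(\beta')\ge Q_c(\beta)-\frac\tau2\|\beta'-\beta\|_1^2$ for all $s$-sparse $\beta'$. Then $\beta$ is regular.*

*Proof.* Let $v=\beta-\beta^*$. Take a component $C$ of $G[\mathrm{supp}(\beta)\cup S^*]$, and put $a=|C\cap S^*|$ and $q=|C\cap\mathrm{supp}(\beta)|$.

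If $q>a$, choose a set $J$ of $q-a$ spare vertices and define

$$\beta'=\beta-v_C+c_J.$$

This vector is $s$-sparse, and $\|\beta'-\beta\|_1^2\le2\|v_C\|_1^2+2s\|c_J\|_2^2$. The right side of (A.2) is additive over nonadjacent sets. Hence the hypothesis and (A.3) give $(1-2\tau s)\|c_J\|_2^2\le\Lambda(C)$. In all cases, therefore,

$$1.4(q-a)\ell\le\Lambda(C). \tag{A.4}$$

If $a=0$, then $1.4q\le1.9+0.22q$. So $q=1$, and (A.4) shows that this vertex is hot.

If $a\ge1$, then $1.4(q-a)\le0.22(q+a)$. So

$$q\le1.38\,a,\qquad |C|\le3a. \tag{A.5}$$

Suppose that $C$ meets $r\ge2$ groups. Being connected, it contains more than $4m$ vertices within distance $4m$ of each of them, and these neighborhoods are disjoint. Then $|C|>4mr\ge4a$, which contradicts (A.5).

So $C$ meets only one group. Summing (A.5) over the components that meet $S_i$ gives $|U_i|\le2m$. A shortest path in $C$ from a support vertex to $S_i$ uses at most $q\le2m$ vertices outside $S_i$, which gives the distance bound. ∎

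**Lemma A.5.** *$\mathrm{BlockHT}(c)$ returns a minimizer $\beta$ of $Q_c$ over all $s$-sparse vectors, in time $k^{O(m)}d$. This minimizer is regular, and $\|\beta-\beta^*\|_1\le R$.*

*Proof.* Every $2s$-sparse $v$ satisfies $v^\top Av\ge\|v\|_1^2/(4\kappa s)$, so a minimizer exists. Let $\beta$ be any minimizer. Comparison with $\beta^*$ in (A.2) gives $\|\beta-\beta^*\|_1\le8\kappa s\|z+w\|_\infty\le R$. Lemma A.4 shows that $\beta$ is regular.

Each component $T$ of $G[\mathrm{supp}(\beta)]$ thus has at most $2m$ vertices. Replacing it by $|T|$ spare vertices cannot decrease $Q_c$, so $g_c(T)\ge1.45|T|\ell$. Hence $T$ is a candidate.

Next consider a candidate $T$ that is disjoint from $N[S^*]$. Then $c_T=(z+w)_T$, and (A.3) gives $1.4|T|\ell\le\Lambda(T)$. So $T$ is a single hot vertex. By (H1) it has no neighbor in $N[S^*]$, and by (H2) it belongs to a simple clique. It follows that every special candidate meets some $N[S_i]$, and lies within distance $2m$ of that group.

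Special candidates of different groups are therefore at distance more than $4m\ge4$. Distinct simple cliques are nonadjacent, and a single clique can only join vertices at distance at most 3. Thus all special candidates of a block belong to the same group $S_i$.

In such a block, the special components of $\mathrm{supp}(\beta)$ lie in $U_i$, so their union $U$ has size at most $2m$. In a block with no special candidates, take $U=\emptyset$. The other components in the block are single vertices outside $N[U]$, in distinct simple cliques. Step 4 therefore lists an option with the same size and at least the same gain. Gains add across blocks, so step 5 returns a minimizer.

Step 1 examines at most $d(ek)^{2m}$ sets. A group has at most $mk(ek)^{p-1}\le k^{2p}$ special candidates of size $p$. Hence step 4 considers at most $4^mk^{4m}$ unions per block. Sorting and the dynamic program add only a factor polynomial in $k$. ∎

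### A.3 NEAR-TIES ARE RARE

Define the cost of excluding variable $j$ by

$$\delta_j=\min_{\|\beta\|_0\le s,\ \beta_j=0}F(\beta)-\min_{\|\beta\|_0\le s}F(\beta).$$

At most $s$ of these costs are positive.

**Lemma A.6.** *With probability at least $1-\eta-d^{-0.01}$, the event $\mathcal E$ holds, the global minimizer $\hat\beta$ is unique, and its support $\hat S$ satisfies*

$$\sum_{j\in\hat S}\frac1{\delta_j}\le\frac{400\sqrt\kappa\,s\,\ell^{3/2}}{\eta}. \tag{A.6}$$

*Proof.* Call $j$ *active* if some global minimizer uses it. We claim that for every $h\ge0$,

$$\Pr(\mathcal E,\ j\text{ active},\ \delta_j\le h)\le200\sqrt{\kappa\ell}\;h\,\Pr(\delta_j>0). \tag{A.7}$$

First let $h\le1/(4\sqrt{\kappa\ell})$. Write $\xi=\xi^\perp+t\bar u_j$ and condition on $\xi^\perp$, so that $t$ is standard normal. We may assume that $\mathcal E$ holds for some value of $t$, and any such value has $|t|\le2\sqrt\ell$. Lemma A.3(ii) then applies throughout $I=[-3\sqrt\ell,3\sqrt\ell]$.

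Take $t<t'$ in $I$. Suppose that a global minimizer $\beta$ at $t$ has $\beta_j>0$, and that $\delta_j(t')\le h$. Let $\beta'$ be a minimizer at $t'$ subject to $\beta'_j=0$. Adding the inequalities $F_t(\beta)\le F_t(\beta')$ and $F_{t'}(\beta')\le F_{t'}(\beta)+h$ gives

$$(t'-t)\,\bar u_j^\top X(\beta-\beta')\le h.$$

Lemmas A.1(iii) and A.3(ii) give

$$u_j^\top X(\beta-\beta')\ge\beta_j-\tau\|\beta-\beta'\|_1\ge\tfrac12-2\tau R\ge\tfrac14.$$

Therefore $t'-t\le4\sqrt\kappa\,h$.

Let $t_+$ be the infimum of those $t\in I$ at which some minimizer has $\beta_j>0$. We obtain two facts.

- Values of $t\in I$ with such a minimizer and with $\delta_j\le h$ lie in $[t_+,t_++4\sqrt\kappa h]$.
- Every $t\in I$ above $t_+$ has $\delta_j(t)>0$. This is the case $h=0$.

The first set contributes to (A.7) only if $t_+\le2\sqrt\ell$. In that case $[t_+,t_++\ell^{-1/2}]\subseteq I$, and the normal density varies by a factor of at most $e^3$ on this interval. So the contribution is at most $4e^3\sqrt{\kappa\ell}\,h\Pr(\delta_j>0\mid\xi^\perp)$. The case $\beta_j<0$ is symmetric, and averaging over $\xi^\perp$ proves (A.7) for small $h$.

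The case $h=0$ shows that, almost surely on $\mathcal E$, every active variable has $\delta_j>0$. This proves (A.7) for larger $h$ as well, since the factor on the right then exceeds 1. It also shows that all minimizers have the same support, so the minimizer is unique.

Let $\nu(h)$ count the active variables with $\delta_j\le h$, and put $M=200s\sqrt{\kappa\ell}$. Summing (A.7) over $j$ gives $\mathbb E[\nu(h);\mathcal E]\le Mh$. For $h_0=\eta/(2M)$, the probability that $\mathcal E$ holds and $\nu(h_0)>0$ is at most $\eta/2$. If $\nu(h_0)=0$, then

$$\sum_{j\in\hat S}\delta_j^{-1}\le s+\sum_{i\ge0:\ 2^{-i}>h_0}2^{i+1}\nu(2^{-i}).$$

Since $1/h_0\le k\le d^{0.1}$, the right side has expectation at most $M\ell$ on $\mathcal E$. Markov's inequality, with failure probability $\eta/2$, gives (A.6). ∎

### A.4 QUADRATIC GROWTH AROUND THE GLOBAL MINIMIZER

**Lemma A.7.** *On the event of Lemma A.6, every regular $s$-sparse vector $\beta$ satisfies $F(\beta)-F(\hat\beta)\ge\frac52\tau\|\beta-\hat\beta\|_1^2$.*

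*Proof.* **Step 1: the components are small.** Apply (4.2) with $\beta^\circ=\hat\beta$, which is allowed by Lemma A.3(ii). It shows that $\hat\beta$ satisfies the hypothesis of Lemma A.4, so $\hat\beta$ is regular.

In $\mathrm{supp}(\beta)\cup\hat S$, at most $4m$ vertices are attached to any one group. Each of them touches at most one hot clique. Each hot clique contains at most two further vertices of the union, one from each support. As in Lemma A.5, no clique joins vertices attached to different groups. Hence every component of $G[\mathrm{supp}(\beta)\cup\hat S]$ has size at most $r=12m$.

**Step 2: the components form small feasible bundles.** Changing $\hat\beta$ to $\beta$ on one component changes the support size by an integer in $[-r,r]$. These integers have nonpositive sum, because $|\hat S|=s$. Append dummy terms equal to 1 until the sum is zero.

Order the terms by taking a nonnegative term when the partial sum is nonpositive, and a negative term otherwise. All partial sums then lie in $(-r,r]$. If there are more than $2r$ terms, two of the first $2r+1$ partial sums agree. So some nonempty set of at most $2r$ terms sums to zero. Remove it and repeat, and discard the dummies at the end.

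This partitions the components into bundles. Write $v=\beta-\hat\beta=\sum_bv^b$ accordingly, omitting zero terms. Each $\hat\beta+v^b$ is $s$-sparse. The sizes $n_b=\|v^b\|_0$ satisfy $n_b\le2r^2$ and $\sum_bn_b\le2s$.

**Step 3: each bundle increases the objective.** Put $D_b=F(\hat\beta+v^b)-F(\hat\beta)$ and $\Gamma=\|\nabla F(\hat\beta)\|_\infty$. If $v^b$ is supported in $\hat S$, the linear term vanishes, and $\|v^b\|_1^2\le2\kappa n_bD_b$.

Otherwise a new variable enters, so the bundle removes some $j_b\in\hat S$. Then

$$D_b\ge\delta_{j_b},\qquad D_b\ge\frac{\|v^b\|_1^2}{2\kappa n_b}-\Gamma\|v^b\|_1.$$

If $\|v^b\|_1\ge4\kappa n_b\Gamma$, the second inequality gives $\|v^b\|_1^2\le4\kappa n_bD_b$. If not, the first gives $\|v^b\|_1^2\le(4\kappa n_b\Gamma)^2D_b/\delta_{j_b}$.

In each case $\|v^b\|_1^2\le\omega_bD_b$, where $\omega_b$ is the coefficient just obtained. The indices $j_b$ are distinct. By Lemma A.3(iii), (A.6) and (4.1),

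$$\sum_b\omega_b\le8\kappa s+(8\kappa r^2\Gamma)^2\sum_{j\in\hat S}\delta_j^{-1}=O\!\left(\frac{\kappa^{7/2}m^4s\,\ell^{5/2}}{\eta}\right)\le\frac1{3\tau}.$$

By Cauchy–Schwarz, $\|v\|_1^2\le(\sum_b\omega_b)(\sum_bD_b)$, so $\sum_bD_b\ge3\tau\|v\|_1^2$. Entries of $H$ between different bundles have magnitude at most $\tau$. Hence

$$F(\beta)-F(\hat\beta)\ge\sum_bD_b-\tfrac\tau2\|v\|_1^2\ge\tfrac52\tau\|v\|_1^2.\qquad∎$$

### A.5 COMPLETING THE PROOF

Work on the event of Lemma A.6. By Lemmas A.3(i) and A.5 and induction, every iterate is within $\ell_1$ distance $R$ of $\beta^*$. For $t\ge1$, the iterate $\beta^{(t)}$ is also regular and minimizes its model $Q_c$.

Let $v=\beta^{(t)}-\hat\beta$ and $v'=\beta^{(t-1)}-\hat\beta$. Since $Q_c(\beta^{(t)})\le Q_c(\hat\beta)$, identity (4.2) and Lemma A.7 give

$$\tfrac52\tau\|v\|_1^2\le F(\beta^{(t)})-F(\hat\beta)\le\tfrac12v^\top Ev-v^\top Ev'\le\tfrac\tau2\|v\|_1^2+\tau\|v\|_1\|v'\|_1.$$

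Thus $\|v\|_1\le\|v'\|_1/2$. The initial distance is at most $2R$, which proves (5.1).

After $L$ stages the distance is below $1/2$. By Lemma A.3(ii), the $s$-sparse vector $\beta^{(L)}$ then has support exactly $\hat S$, so the final fit is $\hat\beta$. Forming $H$ costs $O(nd^2)$, and Lemma A.5 bounds the cost of each of the $L\le k$ stages. ∎

To verify Remark 5.6, let $m=1$. By (A.5), all components of a minimizer of $Q_c$ are single vertices. Computing $c$ requires only $s$ columns of $H$. There are at most $d^{0.4}+sk$ one-vertex candidates, so their Gram matrix and steps 2–5 cost $O(nd)$.

## B PROOFS OF THE COROLLARIES

*Proof of Corollary 5.7.* At most $k^8$ vertices lie within distance 8 of a given vertex. So two vertices of a random support are that close with probability at most $s^2k^8/d\le\eta$. Otherwise Assumption 5.3 holds with $m=1$. Condition on $\beta^*$ and apply Theorem 5.4. ∎

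*Proof of Corollary 5.8.* Apply Theorem 5.4 with the single group $S^*$. ∎

*Proof of Corollary 5.9.* Lemma A.3(i) and the error bounds in Lemma A.3(ii) use only Lemma A.2(a), which fails with probability at most $1/d$. They place the Lasso and every global minimizer within $96\kappa\sigma\sqrt{s\log d}$ of $\beta^*$ in every coordinate. Hence $P$ indexes the $|P|$ largest Lasso coefficients, and every global minimizer uses all of $P$.

Minimizing over supports that contain $P$ is exactly the reduced problem, which again has the form (3.1). For each prefix of length less than $s$ in the Lasso ordering, run Algorithm 1 on the corresponding reduced problem. Abandon any run that is undefined or exceeds the time bound, and return the fit with the smallest objective. Theorem 5.4 applies to the run with prefix $P$. ∎

## C PROOF OF THEOREM 6.1

We use the following standard consequence of randomized ETH. There are constants $D$ and $\varepsilon_0>0$ such that, for every $b<1$, no bounded-error algorithm running in time $\exp(O(N^b))$ estimates within $\varepsilon_0N$ the independence number $\alpha$ of $N$-vertex graphs of maximum degree $D$. This follows from the sparsification lemma (Impagliazzo et al., 2001), the PCP theorem with length $N\,\mathrm{polylog}(N)$ (Dinur, 2007), and the bounded-degree reductions of Papadimitriou and Yannakakis (1991).

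**The instance.** Given such a graph, put $d=\lceil\exp(N^{1/(1+\delta)})\rceil$. Let $q=1$ for part (a), and $q=\lfloor d^\theta/N\rfloor$ for part (b). Set $s=Nq$.

Replace each vertex by $q$ copies, and join copies of adjacent vertices with weight $1/q$. Let $B$ be the resulting $s\times s$ weighted adjacency matrix. Its row sums are at most $D$. With $\gamma=1/(4D)$, define

$$H=(I_s+\gamma B)\oplus I_{d-s},\qquad X=H^{1/2}.$$

The eigenvalues of $H$ lie in $[3/4,5/4]$. Its off-diagonal entries are at most $N/s\le(\log d)^{1+\delta}/s$.

Put $\lambda=2\log(d/s)$. Choose $\beta^*$ so that $H\beta^*$ equals $\sqrt{(1+\gamma)\lambda}$ on the first $s$ coordinates and zero elsewhere. The Neumann series shows that its support is exactly the first $s$ coordinates.

**The optimal value.** The following estimates hold with probability $1-o(1)$ as $N\to\infty$.

The first $s$ entries of $z=X^\top\xi$ have norm $O(\sqrt s)$. So, uniformly over subsets $S$ of these coordinates,

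$$\|P_Sy\|_2^2=(1+\gamma)\lambda f(S)+O(s\sqrt\lambda),\qquad f(S)=\mathbf 1^\top(I+\gamma B_{SS})^{-1}\mathbf 1.$$

The other entries of $z$ are independent standard normals. At least $s$ of them have $z_j^2\ge\lambda-O(\log\lambda)$, and $\sum_j(z_j^2-\lambda)_+$ has expectation at most $2s$. Hence the largest $r$ squares sum to $r\lambda+o(s\lambda)$, uniformly in $r\le s$. It follows that

$$\frac{2(F(0)-F(\hat\beta))}{\lambda}=s+\max_S\big[(1+\gamma)f(S)-|S|\big]+o(s).$$

Let $w(S)=\frac12\mathbf 1^\top B_{SS}\mathbf 1$. We have $(1+x)^{-1}\le1-x+2x^2$ for $|x|\le1/4$, and $\|B_{SS}\mathbf 1\|_2^2\le2Dw(S)$. These give $f(S)\le|S|-\gamma w(S)$, so the bracket is at most $\gamma(|S|-w(S))$.

If $S$ contains a fraction $x_i$ of the copies of vertex $i$, then

$$|S|-w(S)=q\Big(\sum_ix_i-\sum_{\{i,j\}\text{ an edge}}x_ix_j\Big).$$

This multilinear function is maximized at a point of $\{0,1\}^N$. There it is at most $q\alpha$, because deleting one endpoint of each edge leaves an independent set. Conversely, all copies of a maximum independent set make the bracket equal to $\gamma q\alpha$. Therefore

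$$\frac{2(F(0)-F(\hat\beta))}{\lambda}=s+\gamma q\alpha+o(s).$$

A global minimizer thus determines $\alpha$ within $o(N)$. Either algorithm in the theorem would do this in time $\exp(O(N^b))$ for some $b<1$, contradicting randomized ETH. ∎
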